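\documentclass[11pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof:} }{\hfill$\Box$\par\medskip}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\KL{\mathrm{KL}}
\def\tr{\mathrm{tr}}
\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\D{{\bf D}}
\def\F{{\bf F}} \def\I{{\bf I}} \def\K{{\bf K}} \def\M{{\bf M}}
\def\U{{\bf U}} \def\V{{\bf V}} \def\W{{\bf W}} \def\X{{\bf X}} \def\Y{{\bf Y}}
\def\bP{{\bf P}} \def\bS{{\bf S}} \def\bu{{\bf u}} \def\bv{{\bf v}}

\title{The Price of Misalignment in Gaussian Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alignment-agnostic (AA) canonical correlation analysis (CCA) replaces an unknown pairing of two views by a matrix of weights. We ask how much any other method can gain over it. Our data are $n$ independent Gaussian pairs in dimension $d$, with $k\le d/2$ canonical correlations equal to $\rho$ and the others zero. The pairing is an unknown perfect matching of a known graph of candidates.

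Suppose that $\rho$ is bounded away from one and $k\rho^2$ is bounded. We prove that on {\it every} $m$-regular graph the minimax error has order $\min\{1,md/(\rho^2n)\}$, and that AA CCA attains it. On irregular graphs, AA CCA with minimum-norm weights is optimal up to a factor $O(\log n/\log\log n)$. We also locate where the loss of samples ends, for whitened views, fixed $\rho$ and regular graphs of large degree. It is a power of $m$ when an aligned pair carries at most $(1-\varepsilon)\log m$ nats of mutual information. From $(1+\varepsilon)\log m$ nats on, an exhaustive search reaches any fixed accuracy with $O(d)$ samples.
\end{abstract}

\section{Introduction}

Learning from two views of the same objects usually requires knowing which observations belong together. Often one only has a short list of candidates for each observation. In satellite imagery, for instance, registration errors leave each patch of a reference image with several possible partners in a test image. One would like to know how many aligned samples such data are worth.

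For aligned data, the minimax rates of canonical correlation analysis (CCA) are well understood \cite{gao,ma}. For misaligned data, Sahbi \cite{sahbi} proposed alignment-agnostic (AA) CCA, which sums the correlations of candidate pairs with weights $\D_{ij}$ and may add a context regularizer. His analysis concerns the optimization, and the resilience to misalignment is supported by experiments. Later methods estimate a pairing explicitly \cite{cheng,benari}. This raises the question whether such methods can need fewer samples than plain averaging.

The relevant lower bounds come from the {\it broken sample} problem, where the pairing is a uniform permutation. Bai and Hsing \cite{bai} and Jiao, Wu and Xu \cite{jiao} give conditions under which the dependence left between the two views stays bounded as $n$ grows. Han and Niles-Weed \cite{han} prove related bounds for permutation mixtures. These arguments use exchangeability, so they apply to complete graphs of candidates and to disjoint unions of them. The closest work is that of Chen, Gentile, Kaplan and Koren \cite{chen}, who study learning from a hidden perfect matching of a known bipartite graph, with bounds expressed through its Laplacian. Their Theorem~12 is a lower bound in the bivariate Gaussian model, for a graph with prescribed degrees that they build from complete bipartite blocks. However, a given graph may contain no such block, not even one of size $2\times2$.

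In this paper, we prove lower bounds on the given graph $G$. Let $N(G)$ be the least squared Frobenius norm of a doubly stochastic matrix supported on $G$; it equals $n/m$ if $G$ is $m$-regular. In the Gaussian model of section~\ref{model}, with $k$ canonical correlations equal to $\rho$, we obtain the following.
\begin{itemize}
\item AA CCA, with the minimizing matrix as its weights, has error $O(d/(\rho^2N(G)))$ (Proposition~\ref{upper}).
\item If $\rho$ is bounded away from one and $k\rho^2$ is bounded, no estimator improves on this by more than a constant factor on any regular graph. On an arbitrary graph the factor is $O(\log n/\log\log n)$ (Proposition~\ref{main}).
\item For whitened views, fixed $\rho$ and regular graphs of large degree $m$, the loss of samples drops from a power of $m$ to a constant when the mutual information of an aligned pair crosses $\log m$ (Proposition~\ref{threshold}).
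\end{itemize}

The lower bounds rest on a property of random matchings. In every $m$-regular bipartite graph, there is a random perfect matching that stays unpredictable after most of it is revealed in random order: the conditional probability of a remaining true pair is $O(1/m)$ on average. Classical permanent inequalities control the entropy of this matching only up to $(n/m)\log m$. Our main observation is that this logarithm disappears when entropy is converted into a sum of squared probabilities. A comparison of noise with erasures then bounds the information left between the views, with no use of exchangeability.

Section~\ref{theory} presents the model and the bounds. Section~\ref{examples} applies them to two families of graphs and discusses their scope. Section~\ref{conclusion} concludes, and two proofs are deferred to the appendix.

\section{Canonical Correlation Analysis with an Unknown Alignment}\label{theory}

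A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, with natural logarithms. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

\subsection{Model}\label{model}

We observe $\U=(\bu_1,\dots,\bu_n)$ and $\V=(\bv_1,\dots,\bv_n)$, with $\bu_i\in\mathbb{R}^{d_u}$ and $\bv_j\in\mathbb{R}^{d_v}$. A known bipartite graph $G\subset\{1,\dots,n\}^2$ lists the candidate pairs. The alignment is an unknown permutation $\pi$ with $(i,\pi(i))\in G$ for all $i$. The pairs $(\bu_i,\bv_{\pi(i)})$ are independent centered Gaussian vectors, with invertible covariances $\Sigma_r,\Sigma_t$ in the two views and
\[
\E[\bv_{\pi(i)}\bu_i']=\rho\,\Sigma_t^{1/2}\X\Sigma_r^{1/2},\qquad \X=\B\A' .
\]
Here $0<\rho<1$, and $\A,\B$ have $k$ orthonormal columns each. We put $d=\max(d_u,d_v)$ and assume $2k\le d$.

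CCA projections $\bP_r,\bP_t$ enter the latent correlations only through the product $\bP_t\bP_r'$, whose population value is $\Sigma_t^{-1/2}\X\Sigma_r^{-1/2}$. The loss of an estimate $\M$ of this product is
\[
\min\Big\{1,\ \tfrac1k\big\|\Sigma_t^{1/2}\M\Sigma_r^{1/2}-\X\big\|_F^2\Big\}.
\]
Let $R(G)$ be the minimax expected loss over all $\Sigma_r,\Sigma_t,\A,\B,\pi$, for known $\rho$ and $k$. Let $R_0(G)\le R(G)$ be the same quantity for whitened views, that is, for $\Sigma_r=\I$ and $\Sigma_t=\I$.

\subsection{Alignment Agnostic CCA}

Put $\C_{rr}=\U\U'/n$ and $\C_{tt}=\V\V'/n$. With $k$ components and no context term, AA CCA \cite{sahbi} solves
\begin{equation}\label{aa}
\max_{\bP_r,\bP_t}\ \sum_{i,j}\D_{ij}\langle\bP_r'\bu_i,\bP_t'\bv_j\rangle
\qquad\text{s.t.}\quad \bP_r'\C_{rr}\bP_r=\bP_t'\C_{tt}\bP_t=\I_k .
\end{equation}
Let $\D_G$ be the doubly stochastic matrix of least Frobenius norm supported on $G$, so that $N(G)=\|\D_G\|_F^2\in[1,n]$. If $G$ is $m$-regular, then $\D_G$ equals $1/m$ on every edge, by the Cauchy--Schwarz inequality in each row.

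\begin{proposition}\label{upper}\normalfont
For every $G$, the estimate $\bP_t\bP_r'$ given by (\ref{aa}) with $\D=\D_G$ has expected loss at most $Cd/(\rho^2N(G))$.
\end{proposition}
\begin{pf}
Write $N=N(G)$. By linear equivariance we may take whitened views. We may also assume $d\le\rho^2N$, since the loss is at most one. In particular, $\C_{rr}$ and $\C_{tt}$ are almost surely invertible.

The matrix $\K=\sum_{ij}\D_{ij}\bv_j\bu_i'$ has mean $\rho\sigma\X$, where $\sigma=\sum_i\D_{i\pi(i)}$. If $\Pi$ is the permutation matrix of $\pi$, minimality of $\D$ gives $\langle\D,\Pi-\D\rangle\ge0$. Thus $\sigma\ge N$.

For unit vectors ${\bf a},{\bf b}$, the number ${\bf b}'\K{\bf a}$ is a quadratic form in the Gaussian vector $({\bf a}'\U,{\bf b}'\V)$, whose covariance has norm at most $2$. Also $\|\D\|_F^2=N$ and $\|\D\|\le1$. The Hanson--Wright inequality and a union bound over $1/4$-nets of the two spheres \cite{vershynin} give
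\[
\|\K-\E\K\|\le C\big(\sqrt{N(d+t)}+d+t\big)
\]
with probability at least $1-2e^{-t}$. The same argument applies to $\U\U'$ and $\V\V'$, with $n$ in place of $N$. Therefore
\[
\xi=\max\big\{\|\K/(\rho\sigma)-\X\|,\ \|\C_{rr}-\I\|,\ \|\C_{tt}-\I\|\big\}
\quad\text{satisfies}\quad \E\xi^2\le\frac{Cd}{\rho^2N}.
\]
Suppose that $\xi$ is below a small absolute constant. Then $\F=\C_{tt}^{-1/2}\K\C_{rr}^{-1/2}/(\rho\sigma)$ satisfies $\|\F-\X\|\le C\xi$. Every solution of (\ref{aa}) has $\bP_t\bP_r'=\C_{tt}^{-1/2}\Y\C_{rr}^{-1/2}$, where $\Y$ is obtained from $\F$ by replacing its top $k$ singular values by one and the others by zero. Weyl's inequality gives $\|\Y-\F\|\le\|\F-\X\|$, so $\|\bP_t\bP_r'-\X\|\le C\xi$. This difference has rank at most $2k$, so the loss is at most $C\xi^2$. For larger $\xi$, the same bound holds because the loss is at most one.
\end{pf}

\subsection{An Unpredictable Alignment}

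For a doubly stochastic matrix $\D$, define
\[
N=\sum_{ij}\D_{ij}^2,\qquad
\Lambda=\sum_{ij}\D_{ij}^2\log\frac{e}{\D_{ij}},\qquad
N^*(\D)=\inf_{0<h\le1}\Big\{\sum_{\D_{ij}>h}\D_{ij}+\frac{\Lambda}{\log(e/h)}\Big\},
\]
where zero entries are omitted. Splitting the entries at $h$ shows that $N\le N^*(\D)$. Conversely,
\begin{align}
N^*(\D)&\le bN &&\text{if all positive entries lie in $[h^b,h]$, with $h\le1\le b$,}\label{flat}\\
N^*(\D)&\le \frac{4NL}{\log(eL)} &&\text{always, with $L=\log(en/N)$.}\label{general}
\end{align}
The first bound follows from $\Lambda\le bN\log(e/h)$. For the second, Jensen's inequality with weights $\D_{ij}^2/N$ gives $\Lambda\le NL$. The entries above $h$ sum to at most $N/h$, and we take $h=L^{-1/2}$. On an $m$-regular graph, (\ref{flat}) gives $N^*(\D_G)=n/m$.

Now let $\pi$ be a random permutation. Reveal $\pi(l)$ at time $\tau_l$, where the times are uniform on $[0,1]$ and independent of each other and of $\pi$. Put
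\[
S_{i,s}=\{l\ne i:\tau_l<s\},\qquad
p^{i,s}_j=\PP\big(\pi(i)=j\ \big|\ S_{i,s},\ \pi|_{S_{i,s}}\big).
\]
Thus $\E\|p^{i,s}\|^2=\E\,p^{i,s}_{\pi(i)}$ is the mean probability that an observer assigns to the true partner of $i$ at time $s$.

\begin{proposition}\label{unpred}\normalfont
For every doubly stochastic $\D$, there is a random permutation with $\PP(\pi(i)=j)=\D_{ij}$ such that, for all $0<\eta<1$,
\[
\sum_i\int_0^\eta\E\|p^{i,s}\|^2\,ds\ \le\ 5\kappa^2N^*(\D),\qquad \kappa=\log\frac{e}{1-\eta}.
\]
\end{proposition}

The first two steps below follow known lines. They combine the van der Waerden bound with the random-order entropy argument of Radhakrishnan \cite{radha}, in the continuous form of \cite{linial}; see also \cite{cuckler,anari}. The third step removes the logarithm.

\begin{pf}
{\it Step 1: a law of large entropy.} Let $\pi$ have maximum entropy among the laws with marginals $\D$, which exist by Birkhoff's theorem. By the minimax theorem,
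\[
H(\pi)=\inf_{\Theta\in\mathbb{R}^{n\times n}}\big\{\log\mathrm{per}(e^{\Theta_{ij}})-\langle\Theta,\D\rangle\big\}.
\]
By Sinkhorn's theorem \cite{sinkhorn}, we can write $\Theta_{ij}=\alpha_i+\beta_j+\log\bS_{ij}$ with $\bS$ doubly stochastic. The expression in braces then equals $\log\mathrm{per}\,\bS-\sum\D_{ij}\log\bS_{ij}$. The Egorychev--Falikman theorem \cite{ego,fal} states that $\mathrm{per}\,\bS\ge n!/n^n$, which is at least $e^{-n}$. Gibbs' inequality in each row now yields
\begin{equation}\label{entropy}
H(\pi)\ge-\sum_{ij}\D_{ij}\log\D_{ij}-n .
\end{equation}

{\it Step 2: the entropy deficit up to time $\eta$.} Dropping the superscripts $i,s$, compare $p$ with
\[
q_j=\frac{\D_{ij}}{1-s}\,{\bf 1}\{j\notin\pi(S_{i,s})\},
\quad\text{and put}\quad
\delta_i(s)=\E\sum_jp_j\log\frac{p_j}{q_j}=\E\log\frac{p_{\pi(i)}}{q_{\pi(i)}}.
\]
Note that $q_j>0$ whenever $p_j>0$. The chain rule in the order of the times gives $H(\pi)=-\sum_i\int_0^1\E\log p_{\pi(i)}\,ds$. Since $\int_0^1\log(1-s)\,ds=-1$, inequality (\ref{entropy}) says exactly that $\sum_i\int_0^1\delta_i(s)\,ds\le0$.

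Let $Z=\sum_jq_j$ and $a=\D_{i\pi(i)}$. Given $\pi$, each column other than $\pi(i)$ lies outside $\pi(S_{i,s})$ with probability $1-s$. Hence $\E[Z\mid\pi]=1+as/(1-s)$. The log-sum inequality and Jensen's inequality give
\[
\delta_i(s)\ge-\E\log Z\ge-\E\log\Big(1+\frac{as}{1-s}\Big).
\]
The last logarithm is nonnegative. Its integral over $[0,1]$ is $\frac{a\log(1/a)}{1-a}\le a\log(e/a)$, with the value $1$ at $a=1$. Since $\pi$ has marginals $\D$, it follows that $\sum_i\int_\eta^1\delta_i\ge-\Lambda$, and so $\sum_i\int_0^\eta\delta_i\le\Lambda$.

Put $\phi(p,q)=p\log(p/q)-p+q\ge0$. Then $\E\sum_j\phi(p_j,q_j)=\delta_i(s)+\E Z-1$. Using $N\le\Lambda$, we obtain
\begin{equation}\label{budget}
\sum_i\int_0^\eta\E\sum_j\phi(p_j,q_j)\,ds\le\Lambda+(\kappa-1)N\le\kappa\Lambda .
\end{equation}

{\it Step 3: from entropy to squares.} Fix $0<h\le1$. We claim that if $\D_{ij}\le h$ and $s\le\eta$, then
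\begin{equation}\label{exchange}
p_j^2\le e^2p_jq_j+\frac{3\kappa}{\log(e/h)}\,\phi(p_j,q_j).
\end{equation}
This is clear if $p_j\le e^2q_j$. Otherwise $\log(1/q_j)\ge2$ and $\phi(p_j,q_j)\ge\frac12p_j\log(p_j/q_j)$. The function $t\mapsto t/\log(t/q_j)$ increases on $[eq_j,1]$, so
\[
p_j^2\le\frac{p_j\log(p_j/q_j)}{\log(1/q_j)}\le\frac{2\phi(p_j,q_j)}{\log(1/q_j)}.
\]
From $q_j\le h/(1-\eta)$ we get $\log(e/h)\le\log(1/q_j)+\kappa\le\frac{3\kappa}{2}\log(1/q_j)$. This proves (\ref{exchange}).

For entries above $h$, use $\E p_j^2\le\E p_j=\D_{ij}$. Finally, $\E\sum_jp_jq_j=\E a/(1-s)$, whose integral over $[0,\eta]$, summed over $i$, is $(\kappa-1)N$. By (\ref{budget}) and (\ref{exchange}), the quantity to be bounded is at most
\[
\sum_{\D_{ij}>h}\D_{ij}+\frac{3\kappa^2\Lambda}{\log(e/h)}+e^2(\kappa-1)N .
\]
Take the infimum over $h$, and use $e^2(\kappa-1)\le2\kappa^2$ and $N\le N^*(\D)$.
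\end{pf}

\subsection{Information between the Views}

The next bound does not require Gaussian data. Let $x\to z\to y$ be a Markov chain with marginals $P_x,P_z,P_y$, in which $(x,z)$ has density $\ell(x,z)$ with respect to $P_x\otimes P_z$. We say that the second step {\it contracts by $\eta$} if it maps every law $\nu$ of $z$ to a law $\tilde\nu$ of $y$ with $\KL(\tilde\nu\|P_y)\le\eta\,\KL(\nu\|P_z)$.

Draw $\pi$ as in Proposition~\ref{unpred}, and independently draw ${\bf x}=(x_1,\dots,x_n)$ from $P_x^{\otimes n}$. For each $i$, run the chain from $x_{\pi(i)}$ with fresh randomness to obtain $z_i$ and $y_i$.

\begin{proposition}\label{info}\normalfont
Suppose that the second step contracts by $\eta\in(0,1)$, and put $\Delta=5\kappa^2N^*(\D)$. Then
\begin{align}
I({\bf x};{\bf y})&\le(\E\ell-1)\,\Delta,\label{chi}\\
I({\bf x};{\bf y})&\le\frac n\theta\Big(\frac\Delta n\Big)^{\theta}\,\E\ell^{\theta}\qquad(0<\theta\le1),\label{renyi}
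\end{align}
where the expectations are under the joint law of $(x,z)$.
\end{proposition}

The comparison with erasures used below comes from \cite{samo,pw}, and the estimate for a single row in (\ref{renyi}) is Hayashi's \cite{hayashi}.

\begin{pf}
Let $\tilde z_i$ equal $z_i$ if $\tau_i<\eta$, and a blank symbol otherwise. Since $\pi$ is a bijection, the triples $(z_i,y_i,\tilde z_i)$ are independent when ${\bf x}$ is not conditioned on. Fix $i$, and let $w$ contain either $y_l$ or $\tilde z_l$ for each $l\ne i$. Apply the contraction to the law of $z_i$ given $({\bf x},w)$. This gives
\[
I({\bf x};y_i\mid w)=I(y_i;{\bf x},w)\le\eta\,I(z_i;{\bf x},w)=I(\tilde z_i;{\bf x},w)=I({\bf x};\tilde z_i\mid w).
\]
Replacing one coordinate at a time, we obtain $I({\bf x};{\bf y})\le I({\bf x};\tilde{\bf z})$. The right side is the average of $I({\bf x};z_T)$ over the set $T=\{i:\tau_i<\eta\}$.

Fix the times and put $S_i=S_{i,\tau_i}$. By the chain rule,
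\[
I({\bf x};z_T)=\sum_{i\in T}I(z_i;{\bf x},z_{S_i})\le\sum_{i\in T}I(z_i;{\bf x},\pi|_{S_i}),
\]
because $z_{S_i}$ is generated from $({\bf x},\pi|_{S_i})$ with independent noise. Given $({\bf x},\pi|_{S_i})$, the density of $z_i$ with respect to $P_z$ is $f=\sum_jp_j\ell(x_j,\cdot)$. Averaging over the times yields
\[
I({\bf x};{\bf y})\le\sum_i\int_0^\eta\E\log f(z_i)\,ds,\qquad\text{with } p=p^{i,s}.
\]
The $x_j$ are independent of each other and of $p$, and each $\ell(x_j,z)$ has mean one. Hence
\[
\E\log f(z_i)\le\E\int(f-1)^2\,dP_z=(\E\ell-1)\,\E\|p\|^2,
\]
and Proposition~\ref{unpred} gives (\ref{chi}).

Alternatively, apply Jensen's inequality to the $x_j$ with $j\ne\pi(i)$, and use $\log(1+t)\le t^\theta/\theta$. The pair $(x_{\pi(i)},z_i)$ is independent of $\pi$ and of the times, so
\[
\E\log f(z_i)\le\E\log\big(1+p_{\pi(i)}\ell(x_{\pi(i)},z_i)\big)\le\theta^{-1}\big(\E\|p\|^2\big)^\theta\,\E\ell^\theta .
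\]
Concavity of $t^\theta$ and Proposition~\ref{unpred} give (\ref{renyi}).
\end{pf}

\subsection{Lower Bound}

Let $\D$ be supported on $G$, and let $\pi$ be as in Proposition~\ref{unpred}. Write $J(r)$ for $I({\bf x};{\bf y})$ when, given $\pi$, the pairs $(y_i,x_{\pi(i)})$ are independent and jointly Gaussian, with standard marginals in $\mathbb{R}^k$ and cross-covariance $r\I$.

\begin{proposition}\label{reduction}\normalfont
For $\rho<r<1$,
\[
R_0(G)\ge c\min\Big\{1,\ \frac{kd\log(r/\rho)}{J(r)}\Big\}.
\]
\end{proposition}
\begin{pf} See the appendix. \end{pf}

To bound $J$, choose $\rho_1\in(\rho,1)$ and put $\eta=\rho/\rho_1$. Take the Gaussian chain whose two steps have correlations $\rho_1$ and $\sqrt\eta$. Its total correlation is $r=\rho/\sqrt\eta$. Its second step contracts by $\eta$, by the entropy decay of the Ornstein--Uhlenbeck semigroup \cite[Ch.~5]{bgl}. Under the joint law,
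\[
\log\ell=-\tfrac k2\log(1-\rho_1^2)+\tfrac{\rho_1}2(\zeta_+-\zeta_-),\qquad
\zeta_\pm=\frac{\|x\pm z\|^2}{2(1\pm\rho_1)},
\]
and $\zeta_\pm$ are independent $\chi^2_k$ variables. Therefore
\begin{equation}\label{moment}
\E\ell^\theta=(1-\rho_1^2)^{-k\theta/2}(1-\theta^2\rho_1^2)^{-k/2}.
\end{equation}
We can now prove the main result.

\begin{proposition}\label{main}\normalfont
Put $g=1+4\rho^2/(1-\rho)$. For every $G$ and every doubly stochastic $\D$ supported on $G$,
\begin{equation}\label{lower}
R_0(G)\ge c\min\Big\{1,\ \frac{d}{g^{k+2}\rho^2N^*(\D)}\Big\}.
\end{equation}
Suppose moreover that $\rho\le1-\delta$ and $k\rho^2\le1/\delta$ for some $\delta>0$. Then, with constants depending only on $\delta$:
\begin{itemize}
\item[(i)] For every $m$-regular $G$,
\[
R_0(G)\asymp R(G)\asymp\min\Big\{1,\frac{md}{\rho^2n}\Big\},
\]
and AA CCA with $\D_G$ attains this rate.
\item[(ii)] For every $G$, the worst-case expected loss of AA CCA with $\D_G$ is at most $CR(G)L/\log(eL)$, where $L=\log(en/N(G))\le\log(en)$.
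\end{itemize}
\end{proposition}
\begin{pf}
Take $\rho_1=2\rho/(1+\rho)$, so that $\eta=(1+\rho)/2$. Elementary estimates give
\[
\log\frac r\rho\ge\frac{1-\rho}4,\qquad \kappa^2\le\frac3{1-\rho},\qquad
\frac1{1-\rho_1^2}\le g,\qquad \frac1{1-\rho}\le2g .
\]
By (\ref{moment}), $\E\ell-1\le g^k-1\le4k\rho^2g^{k-1}/(1-\rho)$. Hence (\ref{chi}) gives
\[
\frac{J(r)}{\log(r/\rho)}\le\frac{240\,k\rho^2g^{k-1}N^*(\D)}{(1-\rho)^3}\le Ck\rho^2g^{k+2}N^*(\D),
\]
and Proposition~\ref{reduction} yields (\ref{lower}). Under the additional assumptions, $g^{k+2}\le e^{12/\delta^2}$. Statements (i) and (ii) then follow from Proposition~\ref{upper}, using (\ref{flat}) and (\ref{general}) respectively.
\end{pf}

\subsection{Many Canonical Pairs}

When $k$ is large, the latent representations can single out the true partner among the candidates. The relevant quantity is the mutual information of one aligned pair,
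\[
\iota=-\tfrac k2\log(1-\rho^2).
\]
For known projections and a complete graph, $\iota=\log n$ is the threshold for recovering most of the alignment in high dimension \cite{dai}. The next result shows that $\iota=\log m$ governs the cost of {\it learning} the projections on every regular graph.

\begin{proposition}\label{threshold}\normalfont
Fix $\rho,\varepsilon,\alpha\in(0,1)$. There are $c,C>0$, depending only on these numbers, such that the following holds for every $m$-regular $G$.
\begin{itemize}
\item[(i)] If $\iota\le(1-\varepsilon)\log m$, then $R_0(G)\ge c\min\{1,m^cd/n\}$.
\item[(ii)] If $\iota\ge(1+\varepsilon)\log m$, $m\ge C$ and $n\ge Cd$, then $R_0(G)\le\alpha$.
\end{itemize}
\end{proposition}
\begin{pf} See the appendix. \end{pf}

\section{Examples}\label{examples}

\subsection{A Toy Example}

This example shows that AA CCA can indeed be improved above the threshold. Take whitened views with $d=d_u$, and let $G$ consist of $\lfloor d/2\rfloor$ disjoint complete blocks of size $m\ge3$. The matrix $\K$ in the proof of Proposition~\ref{upper} has rank at least $k$ almost surely. So the row space of $\bP_t\bP_r'$ lies in the image, under $\C_{rr}^{-1}$, of the span of the block sums of the $\bu_i$. This image has dimension at most $d/2$, and its law is rotation invariant. It therefore misses at least half of $\|\X\|_F^2$ on average.

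Thus AA CCA with $\D_G$ has expected loss at least $1/2$ with $n=m\lfloor d/2\rfloor$ samples, whatever $\rho$ and $k$ are. In the regime of Proposition~\ref{threshold}(ii), another estimator is accurate as soon as $n\ge Cd$.

\subsection{Registration Errors}

Place the patches on a periodic grid, and allow each to move by any vector in a fixed set of $m$ displacements. The graph of candidates is $m$-regular. Under the assumptions of Proposition~\ref{main}(i), the data are worth $n/m$ aligned samples, up to constants, whatever the shape of the set. If the set is a square window, the graph contains large complete blocks. If its nonzero differences are all distinct, the graph contains no $2\times2$ block. The rate is the same in both cases.

\subsection{Discussion}

\noindent{\bf Context and data-dependent weights:} the lower bounds apply to every estimator. This includes the context regularizer and the kernel affinities of \cite{sahbi}, as well as joint estimation of the alignment. They hold even if the estimator knows the law of $\pi$, whose alignment probabilities are exactly $\D$. Our pairs are independent and our alignments need not be smooth. Gains that rely on spatial correlation or on smooth motion are therefore not excluded.

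\medskip
\noindent{\bf Irregular graphs:} by (\ref{flat}), the bounds also match up to constants when the positive entries of $\D_G$ lie between $h^b$ and $h$ for a fixed $b$. We have not removed the factor $L/\log(eL)$ in general. It arises because the entropy deficit allowed by the small entries in (\ref{budget}) could all be spent on the large ones, where (\ref{exchange}) is weaker.

\medskip
\noindent{\bf Computation:} Proposition~\ref{upper} needs one convex quadratic program and one whitened singular value decomposition. The estimator in Proposition~\ref{threshold}(ii) takes time exponential in $kd$.

\section{Conclusion}\label{conclusion}

We determined the cost of misalignment for Gaussian CCA on regular graphs of candidates. When $\rho$ is bounded away from one and $k\rho^2$ is bounded, having $m$ candidates per observation costs a factor of order $m$ in sample size, and AA CCA is optimal up to constants. For whitened views and fixed $\rho$, a polynomial loss persists until an aligned pair carries about $\log m$ nats, and disappears beyond that point.

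Two questions remain. The first is whether $N(G)$ gives the rate up to constants on every irregular graph. The second is whether the gain above the threshold can be obtained in polynomial time.

\appendix[Proofs of Propositions \ref{reduction} and \ref{threshold}]

\subsection*{Proof of Proposition \ref{reduction}}

Assume $d=d_u$; otherwise vary $\B$ instead of $\A$ in what follows. Fix $\B$ and put $\bar d=d-k$, so that $\bar d\ge d/2\ge k$. Let $\W$ be uniform among the $\bar d\times k$ matrices with orthonormal columns, independently of $\pi$. For an acute angle $\varphi$ with $\sin^2\varphi\le1/4$, set
\[
\A_\W=\begin{pmatrix}\cos\varphi\ \I_k\\ \sin\varphi\ \W\end{pmatrix},\qquad
\A_0=\begin{pmatrix}\I_k\\ 0\end{pmatrix}.
\]

{\it Information about $\W$.} Let $P_\W$ be the law of the data with parameters $(\A_\W,\B,\rho)$, averaged over $\pi$. Let $Q$ be the corresponding law for $(\A_0,\B,\rho\cos\varphi)$, and let $P_0$ be the standard Gaussian law.

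The density $dP_\W/dP_0$ depends only on $(\A_\W'\U,\B'\V)$, and its expected logarithm under $P_\W$ is $J(\rho)$. The density $dQ/dP_0$ depends only on $(\A_0'\U,\B'\V)$. This statistic has the same law under $P_\W$ as under $Q$, since $\A_\W'\A_0=\cos\varphi\,\I$. Consequently,
\[
I(\W;\U,\V)\le\E\,\KL(P_\W\|Q)=J(\rho)-J(\rho\cos\varphi).
\]
Multiplying the correlation by $e^{-t}$ applies the Ornstein--Uhlenbeck semigroup to the law of ${\bf y}$ given ${\bf x}$, which is a finite Gaussian mixture. Relative entropy with respect to the standard Gaussian is convex along this semigroup. Indeed, its derivative is minus the relative Fisher information, which is nonincreasing \cite[Ch.~5]{bgl}. Thus $t\mapsto J(re^{-t})$ is convex. Comparing slopes and using $J\ge0$ gives
\[
J(\rho)-J(\rho\cos\varphi)\le\frac{\log(1/\cos\varphi)}{\log(r/\rho)}J(r)\le\frac{\sin^2\varphi}{\log(r/\rho)}J(r).
\]
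We choose
\[
\sin^2\varphi=\min\Big\{\frac14,\ \frac{k\bar d\log(r/\rho)}{24J(r)}\Big\},
\qquad\text{so that}\qquad I(\W;\U,\V)\le\frac{k\bar d}{24}.
\]

{\it Concentration of $\W$.} A standard Gaussian $\bar d\times k$ matrix can be written $\Gamma=\W\bS^{1/2}$, with $\bS=\Gamma'\Gamma$ independent of $\W$. By rotation invariance, $\E\bS^{1/2}=\lambda\I$ for some $\lambda>0$. We have $\E\,\tr\,\bS=\bar dk$ and $\E\,\tr\,\bS^2=\bar dk(\bar d+k+1)\le3\bar d^2k$. H\"older's inequality
\[
(\E\,\tr\,\bS)^3\le(\E\,\tr\,\bS^{1/2})^2\;\E\,\tr\,\bS^2
\]
then gives $\lambda^2\ge\bar d/3$. Since $\E[\Gamma\mid\W]=\lambda\W$, Jensen's inequality shows that, for every fixed matrix $\Y$,
\begin{equation}\label{subg}
\E e^{\langle\Y,\W\rangle}\le\E e^{\langle\Y,\Gamma\rangle/\lambda}\le e^{3\|\Y\|_F^2/(2\bar d)}.
\end{equation}

{\it Estimation error.} Project any estimate onto the convex set $\{\B\A_\Y':\|\Y\|_F^2\le k\}$, which contains the true $\X$. This set has squared diameter $4k\sin^2\varphi\le k$. So the original loss is at least $\sin^2\varphi\,\|\hat\W-\W\|_F^2/k$, for some estimator $\hat\W$ with $\|\hat\W\|_F^2\le k$. The variational formula for relative entropy and (\ref{subg}) give, for every $t>0$,
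\[
t\,\E\langle\hat\W,\W\rangle\le\frac{k\bar d}{24}+\frac{3t^2k}{2\bar d}.
\]
Taking $t=\bar d/6$ yields $\E\langle\hat\W,\W\rangle\le k/2$. Hence
\[
\E\|\hat\W-\W\|_F^2\ge\frac1k\big(\E\langle\W-\hat\W,\W\rangle\big)^2\ge\frac k4 .
\]
The loss, averaged over $\W$, $\pi$ and the data, is thus at least $\frac14\sin^2\varphi$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{threshold}}

In this proof, constants may depend on $\rho,\varepsilon,\alpha$.

(i) Choose $\rho_1>\rho$ close enough to $\rho$, and then $\theta>0$ small enough, that
\[
-\theta\log(1-\rho_1^2)-\log(1-\theta^2\rho_1^2)\le-\theta(1+\varepsilon)\log(1-\rho^2).
\]
By (\ref{moment}), $\E\ell^\theta\le e^{\theta(1+\varepsilon)\iota}\le m^{\theta(1-\varepsilon^2)}$. Since $N^*(\D_G)=n/m$, inequality (\ref{renyi}) gives $J(r)\le Cnm^{-\theta\varepsilon^2}$ for $r=\sqrt{\rho\rho_1}$. Proposition~\ref{reduction} completes this part.

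(ii) Choose $r\in(\rho(1-\alpha/4),\rho)$ with $-\log(1-r^2)>-\log(1-\rho^2)/(1+\varepsilon)$. The assumption on $\iota$ then gives
\begin{equation}\label{margin}
m(1-r^2)^{k/2}\le e^{-ck}.
\end{equation}
It also gives $k\ge c\log m$, so we may assume that $k$ exceeds any given constant.

For trial matrices $\hat\A,\hat\B$ with orthonormal columns, call $(i,j)\in G$ {\it good} if
\[
\|\hat\A'\bu_i-\hat\B'\bv_j\|^2\le2k(1-r)
\quad\text{and}\quad
\|\hat\A'\bu_i+\hat\B'\bv_j\|^2\ge2k(1+r).
\]
The {\it score} of the trial is the largest size of a matching of good edges. Put $\omega=\langle\hat\B\hat\A',\X\rangle/k$, so that $\|\hat\B\hat\A'-\X\|_F^2=2k(1-\omega)$. Take Frobenius nets for $\hat\A$ and $\hat\B$ of radius a small constant times $\sqrt k$. By the volume bound, this gives a fixed list of at most $e^{C_1kd}$ trials, one of which has $\rho\omega\ge(\rho+r)/2$. The estimator returns $\hat\B\hat\A'$ for a trial of maximum score.

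{\it True edges.} If $j=\pi(i)$, the two squared norms have means $2k(1\mp\rho\omega)$. The Gaussian vectors involved have covariance of norm at most $4$, so the Hanson--Wright inequality applies. If $\rho\omega\ge(\rho+r)/2$, a true edge is good with probability at least $1-4e^{-ck}$. By Markov's inequality, such a trial scores at least $n/2$ with probability at least $1-8e^{-ck}$. Call a trial {\it far} if $\omega\le1-\alpha/4$. For a far trial, each true edge is good with probability at most $2e^{-ck}$, independently of the others.

{\it False edges.} If $j\ne\pi(i)$, the two squared norms, divided by two, are independent $\chi_k^2$ variables. By Chernoff's bound, the edge is good with probability at most
\[
\big((1-r)e^{r}\big)^{k/2}\big((1+r)e^{-r}\big)^{k/2}=(1-r^2)^{k/2}.
\]

{\it Union bound.} Suppose that a far trial scores at least $n/2$. Then its matching has at least $n/4$ true edges or at least $n/4$ false edges. The first event has probability at most $2^n(2e^{-ck})^{n/4}$.

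In the second event, each false edge touches two true pairs, and each true pair is touched by at most two edges of the matching. We can thus greedily select $t=\lceil n/12\rceil$ false edges that touch disjoint true pairs. For a fixed such selection, the $t$ edges are good independently. There are at most $2^nm^t$ selections, so by (\ref{margin}) the second event has probability at most $2^ne^{-ckn/12}$.

For large $k$, a given far trial therefore scores at least $n/2$ with probability at most $e^{-c_1kn}$. A trial that is not far has loss at most $\alpha/2$. The expected loss is consequently at most
\[
\frac\alpha2+8e^{-ck}+e^{C_1kd-c_1kn},
\]
which is at most $\alpha$ when $m\ge C$ and $n\ge Cd$. \hfill$\Box$

\end{document}
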